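\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cd}{\mathcal{D}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Sign}{\mathrm{Sign}}
\newcommand{\Ver}{\mathrm{Ver}}
\DeclareMathOperator{\poly}{poly}

\title{Limitations on learning DNF's with membership queries,\\ without cryptographic assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that learning DNF formulas is hard even with membership queries, assuming only that
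random $K$-SAT formulas are hard to refute. This conclusion was previously drawn from the
same assumption together with the existence of one-way functions. We also prove,
unconditionally, that a distribution free membership query learner for DNF's would give
algorithms that use random examples alone and learn DNF's under every samplable distribution,
and decision trees under every distribution.
\end{abstract}

\section{Introduction}
A PAC learner \cite{Val84} sees examples $(x,f(x))$, where $x$ is drawn from an unknown
distribution, and has to find a good predictor for $f$. A learner with {\em membership
queries} may also ask for the value of $f$ at points of its choice. Queries can make a great
difference. They suffice for learning monotone DNF's \cite{Val84}, finite automata
\cite{Ang87}, and general DNF's under the uniform distribution \cite{Jac97}.

The standard evidence that queries do not suffice for distribution free learning of DNF's is a
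theorem of Angluin and Kharitonov \cite{AK95}: {\em if one-way functions exist}, then DNF's
are learnable with queries only if they are learnable without them. Their reduction attaches a
digital signature to each example, so that every informative query is a forgery.

When the hardness of DNF's is itself derived from cryptography, the one-way function comes for
free. The lower bound of Daniely and Shalev-Shwartz \cite{DS14} is of a different kind, as it
rests on the hardness of refuting random $K$-SAT formulas. Moreover, the DNF's it produces are
monotone, so queries learn them easily. This raises the question studied here. Does the
hardness of refutation, by itself, say anything about learners that make queries? We prove
that it does, and that a query learner for DNF's has strong consequences whether or not
one-way functions exist. Such a learner would give efficient algorithms for:
\begin{enumerate}
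\item Refuting random $K$-SAT formulas with $n^{d}$ constraints, for one $d$ and all $K$.
\item Learning DNF's from random examples alone, under the uniform distribution or any other
samplable distribution.
\item Learning decision trees from random examples alone, under every distribution.
\end{enumerate}

\subsection{The random $K$-SAT assumption}
An efficient randomized algorithm {\em refutes} random $K$-SAT with $m(n)$ constraints if it
has two properties. On every satisfiable formula with $n$ variables and $m(n)$ constraints, it
says ``satisfiable'' with probability at least $\frac34$. On a $1-o_n(1)$ fraction of all
formulas of this size, it says ``random'' with probability at least $\frac34$.

\begin{assumption}[\cite{DS14}]\label{ass:rsat}
For every $d$ there is $K$ such that no efficient algorithm refutes random $K$-SAT with $n^d$
constraints.
\end{assumption}
As in \cite{DS14}, we call a problem {\em RSAT-hard} if an efficient algorithm for it would
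contradict assumption \ref{ass:rsat}. The assumption concerns algorithms that must be correct
on {\em every} satisfiable formula. It specifies no way to sample hard satisfiable formulas
together with their solutions, which is how one would normally get a one-way function.
Accordingly, lower bounds for query learning that rely on it take one-way functions as a
second hypothesis (see, e.g., theorem 5.1 of \cite{ARSV25}).

\subsection{Results}
Learning is improper throughout, and is distribution free unless a distribution is specified.

\medskip\noindent{\bf Learning DNF's with queries.}
\begin{theorem}\label{thm:rsat}
Learning DNF's with membership queries is RSAT-hard.
\end{theorem}
The reduction is uniform, treats the learner as a black box, and uses no result from
cryptography. It refutes more than random formulas: the variables of each constraint may be
chosen arbitrarily, provided that the signs are then chosen at random.

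\begin{corollary}\label{cor:classes}
For every $\epsilon>0$, the following are RSAT-hard to learn with membership queries over
$\{0,1\}^n$: DNF's of size $n^\epsilon$, intersections of $n^\epsilon$ halfspaces, and
nondeterministic automata and regular expressions of polynomial size.
\end{corollary}
The first claim follows by adding dummy variables. For the others, the negation of a DNF with
$q$ terms is an intersection of $q$ halfspaces, and the DNF itself is described by a regular
expression, and by a nondeterministic automaton, of size $O(qn)$.

\begin{remark}
Not all the lower bounds of \cite{DS14} survive queries. Deterministic automata become
learnable \cite{Ang87}. DNF's with $q$ terms become learnable in time
$\poly(n)2^{\tilde O(\sqrt q)}$ \cite{ANPS25}, so theorem \ref{thm:rsat} cannot be expected
for every $q=\omega(\log n)$.
\end{remark}

\noindent{\bf Unconditional results.} A {\em sampler} for a distribution $\cd$ is a circuit
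whose output on a uniform input is distributed according to $\cd$. For distributions that come
with a sampler, we remove the cryptographic assumption from the theorem of Angluin and
Kharitonov.

\begin{theorem}\label{thm:samp}
Suppose that DNF's are efficiently learnable with membership queries. Then there is an
algorithm that, given a sampler $G$ for $\cd$, learns DNF's under $\cd$ from random examples
alone, in time polynomial in $|G|$, the size of the DNF, $1/\epsilon$ and $1/\delta$.
\end{theorem}
If the target also has a small CNF, no sampler is needed.
\begin{theorem}\label{thm:trees}
Suppose that DNF's are efficiently learnable with membership queries. Then functions that have
both a DNF and a CNF of polynomial size, and in particular decision trees, are efficiently
learnable from random examples alone, under every distribution.
\end{theorem}
We do not know how to treat general DNF's and general distributions simultaneously (see
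section \ref{sec:open}).

\subsection{Related work}
The method of deriving hardness of learning from hardness of refutation was developed in
\cite{DLS14,DS14}, and Vadhan \cite{Vad17} proved that PAC learning is equivalent to a form of
refutation. These works concern random examples. Later lower bounds for DNF's rest on local
pseudorandom generators \cite{DV21}, sparse noisy parities \cite{ABCM25} and subexponential
LWE \cite{Var26}. Those assumptions are cryptographic, so the method of \cite{AK95} applies to
them. One might hope to extract the one-way function from hardness of learning itself, but
Xiao \cite{Xiao09} showed barriers to doing so, even for one-way functions with an auxiliary
input.

Queries have been eliminated without assumptions in other settings. Feldman \cite{Fel09} did
so for distribution free {\em agnostic} learning, where the answers need not be consistent
with a small formula. Bary-Weisberg, Daniely and Shalev-Shwartz \cite{BDS16} did so for
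queries that are close to the examples in Hamming distance. Rajgopal and Santhanam
\cite{RS21} did so for the classes $\mathrm{PSPACE/poly}$ and $\mathrm{EXP/poly}$.

We use several known ideas. Packing many constraints into one example is from \cite{DS14}, and
letting a CNF check a public computation gate by gate is from \cite{AK95}. Our examples are
hashed and masked in the style of Wegman and Carter \cite{WC81}, with a mask whose
independence comes from expansion, as in Siegel's hash functions \cite{Sie04}. Lemma
\ref{lem:random} is in the spirit of arguments about short leakage in the bounded storage
model \cite{Mau92} and in Rothblum's work on homomorphic encryption \cite{Rot11}. The case
analysis of section \ref{sec:remove} is in the manner of Ostrovsky and Wigderson \cite{OW93}.
The random shifts in section \ref{sec:samp} are Lautemann's \cite{Lau83}, and were used to
make search problems total in \cite{HNY17}.

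\section{Preliminaries}
\subsection{PAC learning with membership queries}
A {\em query learner} for DNF's receives $N,\epsilon,\delta$, independent examples $(x,f(x))$
with $x\sim\cd$, and an oracle for $f$. Whenever $f$ is a DNF with at most $N$ variables and
at most $N$ terms, and for every $\cd$, it must output with probability at least $1-\delta$ a
hypothesis $h$ with $\Pr_{x\sim\cd}(h(x)\ne f(x))\le\epsilon$. It is {\em efficient} if both
it and $h$ run in time $\poly(N,1/\epsilon,1/\delta)$. Negating all labels turns it into a
learner for CNF's, and from now on we work with CNF's.

All algorithms are clocked, so they halt in time on invalid inputs too. We ignore the
exponentially small error of making uniform choices with fair coins. Distance between
distributions means total variation distance.

The {\em trace} of a circuit of fan-in two on an input is the list of the values of all its
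gates, including the input gates. The set of all traces of a circuit is defined by a CNF with
at most four clauses per gate.

\subsection{Exclusion systems}
Our three theorems go through a single refutation problem. Let $\Sigma=\F_2^K$, $k=2^K\ge2$ and
$X\subseteq\{0,1\}^\ell$. An {\em exclusion system} on $X$ is a family $(F_s)_{s\in\Sigma}$ of
CNF's in $\ell$ variables that vanish outside $X$, and such that
\[
\text{for every $x$ there is $s\in\Sigma$ with $F_s(x)=0$.}
\]
It has {\em size} $n$ if $\ell\le n$ and each $F_s$ has at most $n$ clauses. It {\em allows}
the pair $(x,s)$ if $F_s(x)=1$. A {\em table} is a list $S$ of $m$ rows
$(x_i,s_i)\in X\times\Sigma$. We call $x_i$ an {\em instance} and $s_i$ a {\em symbol}. The
table is {\em satisfiable} if some exclusion system of size $n$ allows all its rows.

\begin{example}\label{ex:sat}
Consider $K$-SAT with $\nu$ variables. Encode $(i_1,\ldots,i_K)\in[\nu]^K$ by the matrix
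$x\in\{0,1\}^{K\times\nu}$ whose $j$'th row has a single $1$, in column $i_j$. Let $X$ be the
set of these $\nu^K$ matrices. A constraint is a pair $(x,s)$, and the assignment
$\psi\in\{0,1\}^\nu$ satisfies it if $\psi_{i_j}=s_j$ for some $j$. The formulas
\[
F_s(x)=[x\in X]\wedge\Big(\bigvee_{j=1}^K\ \bigvee_{i:\,\psi_i=s_j}x_{j,i}\Big)
\]
allow exactly the constraints that $\psi$ satisfies. Every $x\in X$ falsifies $F_s$ for
$s_j=1-\psi_{i_j}$, and $[x\in X]$ is a CNF with at most $K\nu^2$ clauses. So for large $\nu$
this is an exclusion system of size $\nu^3$.
\end{example}

\begin{example}\label{ex:tree}
If $f$ has a DNF with $n$ terms and a CNF with $n$ clauses, on at most $n$ variables, then
$F_0=\neg f$ and $F_1=f$ form an exclusion system of size $n$. It allows the pairs $(x,f(x))$.
\end{example}

An algorithm {\em refutes tables} if it says ``satisfiable'' with probability at least
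$\frac34$ on every satisfiable table, and for all $x_1,\ldots,x_m\in X$, with probability
$1-o_n(1)$ over independent uniform symbols, it says ``random'' with probability at least
$\frac34$.

\subsection{Inverters and signatures}\label{sec:inverters}
This subsection is not needed for theorem \ref{thm:rsat}. A randomized procedure $I$
{\em $b$-inverts} a circuit $C$ if, for uniform $\rho$, the pairs $(\rho,C(\rho))$ and
$(I(C(\rho)),C(\rho))$ are at distance at most $1/b$. An {\em inverter} is an oracle
$I(C,1^b,y;\omega)$ that $b$-inverts $C$ for every $C$ and $b$. It need not be efficient. Its
randomness $\omega$ is a string of length $\poly(|C|,b)$, which the calling algorithm draws
from a given source, and may store and reuse.

We use the construction of signatures from one-way functions in the following form.
\begin{theorem}[\cite{IL89,NY89,Rom90}; see also \cite{Gol}]\label{thm:sig}
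There is a signature scheme $(\Gen,\Sign,\Ver)$ for $b$-bit messages, whose algorithms receive
a parameter $(C,1^b)$ and run in time $\poly(|C|,b)$, with the following properties. $\Sign$
and $\Ver$ are deterministic and stateless, and honest signatures are always accepted. For
every polynomial $q$ there is an efficient reduction such that, for all large enough $b$ and
all circuits $C$, the following holds. Suppose that a randomized forger, given the verification
key and $q(|C|+b)$ signatures on messages of its choice, outputs with probability at least
$\frac14$ a valid signature on another message. Then the reduction, with black-box access to
the forger, $b$-inverts $C$.
\end{theorem}
This is the composition of the reduction from distributionally one-way functions to one-way
functions \cite{IL89} with the construction of signatures \cite{NY89,Rom90}, made stateless
and deterministic by a pseudorandom function \cite[section 6.4]{Gol}. These reductions are
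uniform and black-box, and so they apply to a function that is given as a circuit in the
input, as in \cite{OW93}. Theorem \ref{thm:sig} does not assume that anything is hard.

\section{Proof of theorem \ref{thm:rsat}}
We prove the following statement. Its first part gives theorem \ref{thm:rsat}, and its second
part is used in section \ref{sec:uncond}.
\begin{theorem}\label{thm:core}
Suppose that CNF's are efficiently learnable with membership queries. There are constants
$d,\gamma>0$ such that tables with $m=n^d$ rows and $k\le n^\gamma$ symbols can be refuted
\begin{enumerate}
\item in time $\poly(n,|X|)$, if $X$ is given as a list;
\item in time $\poly(n)$ with access to any inverter, if $X=\{0,1\}^\ell$.
\end{enumerate}
\end{theorem}

\subsection{An overview}
We wish to run the learner on a target that is built from an unknown exclusion system. We
cannot evaluate this target, so we will answer $0$ to every query that is not one of the
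examples. The task is to make these answers correct, and to {\em certify} that they are.

\subsubsection*{Hiding the symbols}
An example will be a word $w$ that contains $n$ instances $x^1,\ldots,x^n$ in the clear. A
secret function $H$, which we choose, maps $w$ to $n$ symbols. The target accepts $w$ if the
system allows all the pairs $(x^j,H_j(w))$. To make a positive example, we take $n$ rows of the
table and solve for a word on which $H$ returns their symbols. For a negative example we solve
for random symbols instead. Each instance excludes at least one symbol, so this word is almost
surely rejected. For the same reason, a query $w'$ is rejected if $H(w')$ looks random.

The learner sees many more examples than there are bits in the key of $H$. Yet, when the
symbols of the table are random, they act as a one-time pad and the examples reveal nothing
about the key.

\subsubsection*{Certifying the answers}
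When the table is satisfiable, the learner may well discover the key, and we cannot tell
whether a given query is accepted. We can, however, compute $H(w')$. We therefore fix the
table, run the learner many times with fresh keys and rows, and record the pairs
$(x^j,H_j(w'))$ at $t$ random positions of a random query, for a constant $t$. If the recorded
symbols are nearly uniform given the recorded instances, a $t$'th moment bound shows that our
answers are almost always correct, {\em for every exclusion system at once}. In the case of
$K$-SAT there are only polynomially many possible records, so a histogram checks this
condition.

It remains to show that a random table passes the check. This is the main step, since the pad
is now reused over many runs. We square each Fourier coefficient of the record and compare two
runs. They almost never share many rows, and $H$ is independent enough that a few shared rows
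reveal nothing about $H(w')$.

\subsection{From exclusion systems to CNF's}
Let $\cl$ be the learner, run with $N=n^{10}$ and $\epsilon=\delta=\frac1{100}$. We may assume
that it takes exactly $T=n^c$ examples at the outset and then makes exactly $T$ queries, for
an integer $c\ge1$. Set
\[
t=d=2c+4,\qquad r=12(c+2),\qquad \gamma=\frac1{2r},\qquad \theta=\frac{1}{n^2T}.
\]
Throughout, $n$ is large enough in terms of $c$. In particular,
\begin{equation}\label{eq:params}
k^{r+1}\le n,\qquad (kt)^t\le n,\qquad \frac{((T+1)n)^2}{m}\le\frac1n .
\end{equation}
Let $\F$ be the field of characteristic two whose size $Q$ satisfies $n^4\le Q<2n^4$. A
{\em word} is a tuple
\[
w=(a,x^1,\ldots,x^n,\sigma)\in\F^r\times(\{0,1\}^\ell)^n\times\Sigma^n .
\]
Let $p_w$ be the polynomial over $\F$ whose $r$ lowest coefficients are $a$, and whose
following coefficients are the bits of $x^1,\ldots,x^n,\sigma$. Distinct words have distinct
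polynomials, of degree less than $2n^2$.

A {\em key} consists of distinct points $\pi_1,\ldots,\pi_r\in\F$ and functions
$R_1,\ldots,R_r:\F\to\Sigma^n$. It defines
\[
u(w)=\big(p_w(\pi_1),\ldots,p_w(\pi_r)\big)\in\F^r,\qquad
H(w)=\sigma+\sum_{l=1}^rR_l(u_l(w))\in\Sigma^n .
\]

\begin{lemma}\label{lem:bij}
For every key and all $x^1,\ldots,x^n$, the map $(a,\sigma)\mapsto(u(w),H(w))$ is a bijection
of $\F^r\times\Sigma^n$, and its inverse is efficiently computable.
\end{lemma}
\begin{proof}
To obtain the value $(u,s)$ we must take $\sigma=s-\sum_lR_l(u_l)$. The conditions
$p_w(\pi_l)=u_l$ then form a Vandermonde system in $a$, which has a unique solution.
\end{proof}

Fix a circuit that on input $w$ computes the bits $e_{\pi,v}=[p_w(\pi)=v]$ for all
$\pi,v\in\F$, and the bits $e'_{j,\beta}=[\sigma_j=\beta]$ for all $j\in[n]$ and
$\beta\in\Sigma$. It can be constructed efficiently, has $O(n^8\log n)\le n^9$ gates, and does
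not depend on the key. Let $E(w)$ be its trace on $w$. Given a key and an exclusion system of
size $n$, define
\[
g(w)=\bigwedge_{j=1}^nF_{H_j(w)}(x^j).
\]
\begin{lemma}\label{lem:cnf}
There is a CNF $g^*$ with at most $n^{10}$ variables and clauses such that $g^*(E(w))=g(w)$
for all $w$, and $g^*$ vanishes outside the image of $E$.
\end{lemma}
\begin{proof}
Take the at most $4n^9$ clauses that define the image of $E$. For every $j\in[n]$, every
$\beta_0,\ldots,\beta_r\in\Sigma$ and every clause $C$ of $F_{\beta_0+\cdots+\beta_r}$, add
the clause
\[
\neg e'_{j,\beta_0}\ \vee\ \bigvee_{l=1}^r\ \bigvee_{v:\,R_l(v)_j\ne\beta_l}e_{\pi_l,v}\ \vee\ C(x^j).
\]
On $E(w)$, all the literals before $C(x^j)$ are false exactly when $\beta_0=\sigma_j$ and
$\beta_l=R_l(u_l(w))_j$ for all $l$. In that case $\beta_0+\cdots+\beta_r=H_j(w)$. Hence the
added clauses all hold if and only if $g(w)=1$. There are at most $n^2k^{r+1}\le n^3$ of them.
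\end{proof}
The exponent $10$ does not depend on $r$ or $k$. This is what permits us to choose $r$ after $c$.

\subsection{From a learner to two statistics}
A {\em run} on a table $S$ is the following efficient experiment.
\begin{enumerate}
\item Choose a uniform key.
\item Choose a uniform sequence of $(T+1)n$ distinct row indices, and cut it into $T+1$ groups
of $n$. For the $i$'th group, choose a uniform bit $y_i$ and a uniform $u^i\in\F^r$. Let
$s^i\in\Sigma^n$ be the symbols of the group if $y_i=1$, and a fresh uniform vector if
$y_i=0$. Let $w_i$ be the word that contains the instances of the group and satisfies
$u(w_i)=u^i$ and $H(w_i)=s^i$.
\item Run $\cl$ on the examples $(E(w_i),y_i)$, $i\le T$. If a query equals $E(w_i)$ for some
$i\le T$, answer $y_i$ for the first such $i$. Answer $0$ to all other queries. The run
{\em succeeds} if the resulting hypothesis maps $E(w_{T+1})$ to $y_{T+1}$.
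\item Call a query {\em new} if it equals $E(w')$ for a word
$w'\notin\{w_1,\ldots,w_T\}$ whose instances all lie in $X$. Choose a uniform $\tau\in[T]$
and a uniform sequence of distinct $j_1,\ldots,j_t\in[n]$. If the $\tau$'th query is new,
write it as $E(w')$, let $x^1,\ldots,x^n$ be the instances in $w'$, and set
\[
Z=(x^{j_1},\ldots,x^{j_t}),\qquad Y=(H_{j_1}(w'),\ldots,H_{j_t}(w')).
\]
Otherwise set $Z=\bot$, and let $Y$ be a fresh uniform element of $\Sigma^t$.
\end{enumerate}
Let $\alpha(S)$ be the probability that a run succeeds. Let $\Delta(S)$ be the distance between
$(Z,Y)$ and $(Z,U)$, where $U$ is uniform in $\Sigma^t$ and independent of $Z$. Both are
defined with the table fixed.

\subsection{Satisfiable tables}
\begin{lemma}\label{lem:sat}
If $S$ is satisfiable and $\Delta(S)\le\theta$, then $\alpha(S)\ge0.9$.
\end{lemma}
\begin{proof}
Fix a system that allows all the rows, and for each $x$ fix $\phi(x)\in\Sigma$ with
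$F_{\phi(x)}(x)=0$. Let $p$ be the probability that the $\tau$'th query is new and $g(w')=1$.
We first bound $p$. If that query is new, let
\[
\xi_j=1-k\cdot[H_j(w')=\phi(x^j)],\qquad j\in[n],
\]
and otherwise let all $\xi_j$ be $0$. If it is new and $g(w')=1$ then all $\xi_j$ equal $1$.
Since $t$ is even,
\[
p\le\E\Big(\frac1n\sum_{j=1}^n\xi_j\Big)^t
=\frac1{n^t}\sum_{i_1,\ldots,i_t\in[n]}\E[\xi_{i_1}\cdots\xi_{i_t}].
\]
Each summand is at most $k^t$ in absolute value. The tuples with at most $t/2$ distinct
entries make up a fraction of at most $t^tn^{-t/2}$. Group the other tuples by their pattern
of equalities. A pattern with $q>t/2$ classes, of sizes $\mu_1,\ldots,\mu_q$, has a class of
size one. The average of the summands with this pattern is
$\E[\xi_{j_1}^{\mu_1}\cdots\xi_{j_q}^{\mu_q}]$. This is the expectation of a function of
$(Z,Y)$ that is bounded by $k^t$. Under $(Z,U)$ the same function has expectation $0$, because
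of the factor with exponent one. So the average is at most $2k^t\Delta(S)$. By
\eqref{eq:params},
\[
p\le 2k^t\theta+(kt)^tn^{-t/2}\le\frac{3}{nT}.
\]
As $\tau$ is uniform, the probability that some new query is accepted by $g^*$ is at most
$Tp\le 3/n$.

Now consider a {\em genuine} run, in which row indices are drawn with replacement, and all
labels and answers are given by $g^*$. For each key, its $T+1$ examples are independent and
identically distributed. By lemma \ref{lem:cnf}, it succeeds with probability at least $0.98$.
We can couple it with the actual run so that they agree unless one of three events occurs.
\begin{itemize}
\item An index is repeated. This has probability at most $1/n$, by \eqref{eq:params}.
\item $y_i\ne g(w_i)$ for some $i$. If $y_i=1$ then $g(w_i)=1$, and if $y_i=0$ then $g(w_i)=1$
with probability at most $(1-1/k)^n$. So this has probability at most $(T+1)e^{-\sqrt n}$.
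\item A new query is accepted by $g^*$.
\end{itemize}
Indeed, a query that is neither new nor an example is outside the image of $E$ or contains an
instance outside $X$, and so $g^*$ rejects it. Hence $\alpha(S)\ge0.98-o_n(1)$.
\end{proof}

\subsection{Random tables}
In this subsection the instances of $S$ are fixed arbitrarily, and its symbols are independent
and uniform. For a word $w$, let $\mathbf{1}_w\in\F_2^{[r]\times\F}$ be the indicator vector
of the $r$ pairs $(l,u_l(w))$. Call a run {\em good} if its $\tau$'th query is not new, or if
$\mathbf{1}_{w'}$ is not a sum of at most $n^2$ of the vectors
$\mathbf{1}_{w_1},\ldots,\mathbf{1}_{w_T}$.

\begin{lemma}\label{lem:good}
The probability, over the symbols and the run, that the run is not good is at most $\theta^5/2$.
\end{lemma}
\begin{proof}
The empty sum differs from $\mathbf{1}_{w'}$. Consider sums of one vector. The groups are
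disjoint, so the pairs $(u^i,s^i)$ are uniform, and independent of each other, of the indices,
of the labels and of the key. By lemma \ref{lem:bij}, the same is true of the parts
$(a,\sigma)$ of the words. The answers given to $\cl$ depend only on the words and the labels.
Hence $(w',w_1,\ldots,w_T)$ is independent of the key. For a new query, $p_{w'}-p_{w_i}$ is
nonzero and has fewer than $2n^2$ roots. So the probability that the query is new and
$u(w')=u(w_i)$ for some $i\le T$ is at most $T(2n^2/Q)^r\le n^{c-r}$.

Next, fix $A\subseteq[T]$ of size $q$, where $2\le q\le n^2$. Suppose that
$\sum_{i\in A}\mathbf{1}_{w_i}=\mathbf{1}_{w'}$. Then for every $l$, at most one value occurs
exactly once in the sequence $(u^i_l)_{i\in A}$. So at least $\lfloor q/2\rfloor\ge q/3$ of its
entries repeat an earlier entry. For one $l$ this has probability at most
$2^q(n^2/Q)^{q/3}\le n^{-q/3}$, and different $l$'s are independent. The union over all $A$
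has probability at most
\[
\sum_{q\ge2}T^qn^{-qr/3}=\sum_{q\ge2}n^{-(3c+8)q}\le2n^{-6c-16}.
\]
The lemma follows since $\theta^5=n^{-5c-10}$.
\end{proof}

\begin{lemma}\label{lem:random}
With probability $1-o_n(1)$ over the symbols, $\Delta(S)\le\theta^4$ and $\alpha(S)\le0.6$.
\end{lemma}
\begin{proof}
For $z\in X^t$ and a nontrivial character $\chi:\Sigma^t\to\{\pm1\}$, define
\[
W_{z,\chi}=[\text{the run is good}]\cdot[Z=z]\cdot\chi(Y),\qquad
\hat p_{z,\chi}(S)=\E[W_{z,\chi}\mid S].
\]
When $Z=\bot$, $Y$ is uniform. So Fourier inversion on $\Sigma^t$, applied for each $z$, gives
\begin{equation}\label{eq:fourier}
\Delta(S)\le\Pr(\text{the run is not good}\mid S)+\sum_{z,\chi}|\hat p_{z,\chi}(S)|.
\end{equation}
Fix $z$ and $\chi$. Let $W$ and $W'$ be the values of $W_{z,\chi}$ in two independent runs on
the same table, so that $\E_S[\hat p_{z,\chi}(S)^2]=\E[WW']$. Each run uses $B=(T+1)n$
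indices. By \eqref{eq:params}, the probability that they share at least $n^2$ indices is at
most $\binom{B}{n^2}(B/m)^{n^2}\le n^{-n^2}$.

Condition on any choice of the indices in which fewer than $n^2$ are shared. We claim that
$WW'$ then has expectation $0$. Let $A\subseteq[T]$ be the set of groups of the first run that
contain a shared index, so $|A|<n^2$. Condition further on
\begin{itemize}
\item the entire second run, and the symbols of the rows it uses;
\item in the first run, the labels, the points $\pi_l$, the coins of $\cl$, the choices
$\tau,j_1,\ldots,j_t$, and the vectors $s^i$ for $i\in A$.
\end{itemize}
Now $W'$ is fixed. In the first run, $R=(R_1,\ldots,R_r)$, the vectors $u^i$, and the vectors
$s^i$ for $i\in[T]\setminus A$ are still independent and uniform. By lemma \ref{lem:bij}, for
any words $\bar w_1,\ldots,\bar w_T$ that contain the right instances,
\[
\Pr(w_1=\bar w_1,\ldots,w_T=\bar w_T\mid R)
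=(Q^rk^n)^{-(T-|A|)}\prod_{i\in A}Q^{-r}\,[H(\bar w_i)=s^i].
\]
Finally, condition on $w_1,\ldots,w_T$. This fixes the queries, $Z$, and whether the run is
good. By the last equation, $R$ is now uniform among the solutions of the equations
$H(w_i)=s^i$, $i\in A$.

If the run is not good or $Z\ne z$, then $W=0$. Otherwise, $\mathbf{1}_{w'}$ is outside the
span of $\{\mathbf{1}_{w_i}\}_{i\in A}$. So some $\lambda\in\F_2^{[r]\times\F}$ is orthogonal
to these vectors and has inner product $1$ with $\mathbf{1}_{w'}$. For $\beta\in\Sigma^n$,
adding $\lambda_{l,v}\beta$ to every $R_l(v)$ permutes the solutions and adds $\beta$ to
$H(w')$. Therefore $H(w')$ is uniform, and $\chi(Y)$ has expectation $0$. This proves the claim.

It follows that $\E_S|\hat p_{z,\chi}(S)|\le n^{-n^2/2}$. By \eqref{eq:fourier} and lemma
\ref{lem:good},
\[
\E_S\,\Delta(S)\le\theta^5/2+2^{tn}k^tn^{-n^2/2}\le\theta^5 ,
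\]
so $\Delta(S)\le\theta^4$ with probability at least $1-\theta$.

For the second assertion, let $V,V'\in\{\pm1\}$ indicate the success of the two runs, so that
$\E_S(2\alpha(S)-1)^2=\E[VV']$. With probability at least $1-1/n$ the runs share no index. In
that case $s^{T+1}$ is uniform for both values of $y_{T+1}$, even given the second run and the
key and hypothesis of the first. So $y_{T+1}$ is a fair bit given all these and $w_{T+1}$, and
$VV'$ has conditional expectation $0$. Hence $\E_S(2\alpha(S)-1)^2\le1/n$, and Markov's
inequality completes the proof.
\end{proof}

\subsection{Wrapping up -- concluding theorems \ref{thm:core} and \ref{thm:rsat}}
Suppose that we have a test which, with probability $0.9$, passes if $\Delta(S)\le\theta^4$ and
fails if $\Delta(S)>\theta$. Estimate $\alpha(S)$ to within $0.1$, with confidence $0.9$, by
repeated runs. Say ``random'' if the test passes and the estimate is below $0.75$, and say
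``satisfiable'' otherwise. By lemmas \ref{lem:sat} and \ref{lem:random}, this refutes tables.
It remains to supply the test.

In the first part of theorem \ref{thm:core}, $(Z,Y)$ takes at most $(|X|^t+1)k^t$ values. So
with probability $0.9$, its empirical distribution over $\poly(n,|X|)$ runs is within
$\theta/10$ of the true one. This determines $\Delta(S)$ to within $\theta/5$, and we compare
the estimate with $\theta/2$.

In the second part, let $C$ be the circuit, with $S$ hardwired, that maps the coins of a run
to $Z$. Perform a run, apply the inverter to $Z$ with $b=\theta^{-4}$, and let $Y'$ be the
value of $Y$ in the run that uses the returned coins. Put $\beta=\Pr(Y'=Y)-k^{-t}$. Since $Y'$
is computed from $Z$ and independent randomness, $\beta\le\Delta(S)$. On the other hand, let
$P_Z$ be the law of $Y$ given $Z$. With an exact inverter, $Y$ and $Y'$ would be independent
samples from $P_Z$. Therefore, by Cauchy--Schwarz,
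\[
\beta\ \ge\ \E\|P_Z-U\|_2^2-\theta^4\ \ge\ k^{-t}\big(\E\|P_Z-U\|_1\big)^2-\theta^4
\ \ge\ \frac{4\Delta(S)^2}{n}-\theta^4 .
\]
Thus $\beta\le\theta^4$ if $\Delta(S)\le\theta^4$, while $\beta\ge3\theta^3$ if
$\Delta(S)>\theta$. Polynomially many trials tell these cases apart. This proves theorem
\ref{thm:core}.

To prove theorem \ref{thm:rsat}, fix $K$ and apply the first part to example \ref{ex:sat},
with $n=\nu^3$. For large $\nu$ we have $2^K\le n^\gamma$, and $|X|=\nu^K$ is polynomial.
Satisfiable formulas give satisfiable tables, and formulas with random signs give tables with
uniform symbols. So random $K$-SAT with $\nu^{3d}$ constraints can be refuted in polynomial
time. Since $d$ does not depend on $K$, this contradicts assumption \ref{ass:rsat}. \qed

\section{Proof of theorems \ref{thm:samp} and \ref{thm:trees}}\label{sec:uncond}
Throughout this section we assume that CNF's are efficiently learnable with membership
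queries, and $X$ is the whole cube. It is convenient to work with {\em predictors}. A predictor
gets labeled examples and a fresh point $z\sim\cd$, and guesses $f(z)$. Its error is the
probability, over everything, of a wrong guess. We first construct predictors that use an
inverter, and then remove the inverter.

\subsection{From refuting tables to excluding symbols}
The next lemma combines the hybrid argument of \cite{Vad17} with boosting. The use of boosting
to eliminate one label appears in \cite{BDMM23}.
\begin{lemma}\label{lem:exclude}
Let $\cq$ be a distribution on pairs that are allowed by an unknown exclusion system of size
$n$. Given samples from $\cq$ and an inverter, one can find in time $\poly(n,k,1/\delta)$, with
probability $1-\delta$, a function $h$ such that $\Pr_{(x,s)\sim\cq}(h(x)=s)\le\delta$. The
function $h$ is efficiently computable with the inverter.
\end{lemma}
\begin{proof}
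Increase $n$ so that it is large enough and $k\le n^\gamma$, and take the algorithm from the
second part of theorem \ref{thm:core}. Let $\cq'$ be any distribution on allowed pairs. On $m$
independent rows from $\cq'$, the algorithm says ``satisfiable'' with probability at least
$\frac34$. If the symbols are replaced by uniform ones, this probability is at most $\frac13$.

Draw $m$ rows from $\cq'$ and a uniform $i\in[m]$, replace the symbols after row $i$ by
uniform ones, and draw and fix all the randomness of the algorithm and the inverter. Let
$B(x,s)\in\{0,1\}$ indicate that the answer is ``satisfiable'' when row $i$ is replaced by
$(x,s)$. For $(x,s)\sim\cq'$ and independent uniform $s',s''\in\Sigma$, a telescoping sum
gives $\E B(x,s)-\E B(x,s')\ge\frac1{3m}$. Let $h'(x)=s'$ if $B(x,s')=1$, and $h'(x)=s''$
otherwise. Then
\[
\Pr(h'(x)=s)=\frac{\E B(x,s)+1-\E B(x,s')}{k}\ge\frac1k+3\kappa,\qquad
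\text{where }\kappa=\frac1{9mk}.
\]
So with probability at least $\kappa$ over $B,s',s''$, the function $h'$ has accuracy at least
$\frac1k+2\kappa$ on $\cq'$. It is described by $\poly(n)$ bits. If $\cq'$ is given explicitly,
we can compute the accuracy, and repeated trials find such a function.

Now draw a sample of $M$ pairs from $\cq$, and run multiplicative weights \cite{FS96} on the
sample with this weak learner. After $O(\kappa^{-2}\log M)$ rounds we have a list of functions
such that, for each pair $(x,s)$ in the sample, at least a $\frac1k+\kappa$ fraction of them
map $x$ to $s$. Let $h(x)$ be the first symbol that gets the fewest votes. It gets at most a
$\frac1k$ fraction of the votes, so $h(x)\ne s$ throughout the sample. Since $h$ is described
by $\poly(n)\log M$ bits, a union bound over descriptions shows that $M=\poly(n,1/\delta)$
suffices.
\end{proof}

In example \ref{ex:tree} there are two symbols, so $1-h$ is a hypothesis with error at most
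$\delta$. Hence:
\begin{corollary}\label{cor:tree}
With an inverter, functions that have both a DNF and a CNF of size $n$ can be predicted with
error $\epsilon$, under every distribution, in time $\poly(n,1/\epsilon)$.
\end{corollary}

\subsection{From a sampler to an exclusion system}\label{sec:samp}
A single CNF does not give an exclusion system, since its negation may have no small CNF. A
sampler lets us replace the negation by a counting argument. We arrange the points in lists
that {\em must} contain many negative points, and discard these one at a time.

\begin{lemma}\label{lem:samp}
With an inverter and a sampler $G$ for $\cd$, CNF's with $n$ variables and clauses can be
predicted under $\cd$ with error $O(\epsilon)$, in time $\poly(n,|G|,1/\epsilon)$.
\end{lemma}
\begin{proof}
Let $f$ be the target and let $\epsilon<\frac1{10}$. Say that $G$ has $q$ input bits. Call a
seed $\rho\in\F_2^q$ {\em positive} if $f(G(\rho))=1$ and {\em negative} otherwise. Assume for
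now that each example, and the test point, comes with a uniformly random preimage under $G$.
So we see uniform seeds with their labels.

Let $\eta$ be the fraction of negative seeds. Compute an estimate $\hat\eta$ that is within
$\epsilon$ of $\eta$ with probability $1-\epsilon$. If $\hat\eta\le3\epsilon$ or
$\hat\eta\ge1-2\epsilon$, a constant prediction is good enough. Otherwise, positive seeds have
mass at least $\epsilon$, and we can sample them by rejection. Let $k=|\Sigma|$ be the least
power of two that is at least $(q+1/\epsilon)/\epsilon^2$, and let
$a=\lfloor(\hat\eta-2\epsilon)k\rfloor$. Then
\[
(\eta-4\epsilon)k\le a\le(\eta-\epsilon)k .
\]
Choose uniform shifts $v_1,\ldots,v_k\in\F_2^q$. By Hoeffding's bound, except with probability
$2^qe^{-2\epsilon^2k}\le\epsilon$,
\begin{equation}\label{eq:shifts}
\text{for every $y\in\F_2^q$, at least $a$ of the seeds $y+v_1,\ldots,y+v_k$ are negative.}
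\end{equation}

Consider a circuit whose input is a vector $y$ and a map $L:\Sigma\to[k]$. It checks that the
image of $L$ misses fewer than $a$ indices, and it computes $z_s=G(y+v_{L(s)})$ for all
$s\in\Sigma$. Let $x(y,L)$ be its trace. Let $F_s$ be the CNF stating that its input is a
trace, that the check passed, and that $f(z_s)=1$. By \eqref{eq:shifts}, $(F_s)_{s\in\Sigma}$
is an exclusion system. Its size is $\poly(n,|G|,1/\epsilon)$.

Let $\cq^+$ be the law of $(y,i)$, where $i\in[k]$ is uniform, $\rho$ is an independent uniform
positive seed, and $y=\rho+v_i$. For $j=0,\ldots,a$ we construct maps
$y\mapsto A_j(y)\subseteq[k]$ such that
\begin{equation}\label{eq:inv}
|A_j(y)|=j\ \text{ for all $y$},\qquad \Pr_{(y,i)\sim\cq^+}(i\in A_j(y))\le j\epsilon/k .
\end{equation}
Start with $A_0(y)=\emptyset$. Given $A_j$ with $j<a$, let $L_y$ be a canonically chosen map
from $\Sigma$ onto $[k]\setminus A_j(y)$. Draw $(y,i)\sim\cq^+$ conditioned on
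$i\notin A_j(y)$, which is an event of probability at least $1-\epsilon$, and draw a uniform
$s\in L_y^{-1}(i)$. The pair $(x(y,L_y),s)$ is allowed, because $z_s=G(\rho)$. Apply lemma
\ref{lem:exclude} to these pairs with $\delta=\epsilon/k^2$, let $h$ be the result, and set
\[
A_{j+1}(y)=A_j(y)\cup\big\{L_y\big(h(x(y,L_y))\big)\big\}.
\]
Given that the added index is $i$, we have $h(x(y,L_y))=s$ with probability at least $1/k$. So
the added index is $i$ with probability at most $k\delta=\epsilon/k$, and \eqref{eq:inv} is
preserved. All the rounds succeed with probability at least $1-\epsilon$. They all use the same
exclusion system, which does not compute the maps $A_j$, so the total time is polynomial.

To predict the label of a seed $\rho$, choose a uniform $i\in[k]$ and answer $0$ if and only if
$i\in A_a(\rho+v_i)$. For uniform $\rho$, the vector $\rho+v_i$ is independent of $i$. So the
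answer is $0$ with probability exactly $a/k\ge\eta-4\epsilon$. By \eqref{eq:inv}, the
probability that the answer is $0$ and $\rho$ is positive is at most $\epsilon$. Hence the
probability that the answer is $1$ and $\rho$ is negative is at most
$\eta-(a/k-\epsilon)\le5\epsilon$. Counting the three failure events above, the error is at
most $9\epsilon$.

Finally, let $M$ be a polynomial bound on the number of preimages that this algorithm uses.
Obtain them by applying the inverter to $G$ with $b\ge M/\epsilon$. This changes the error by
at most $\epsilon$.
\end{proof}

\subsection{Removing the inverter}\label{sec:remove}
Theorems \ref{thm:samp} and \ref{thm:trees} follow by applying the next lemma to the predictors
of lemma \ref{lem:samp} and corollary \ref{cor:tree}, respectively.

\begin{lemma}
Let $\cp$ be an efficient predictor that uses an inverter. There is an efficient algorithm that
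uses random examples only and has the following property. If $f$ is a CNF with $n$ variables
and clauses, and $\cp$ has error at most $\epsilon$ on $f$ and $\cd$ with every inverter, then
with probability $1-\delta$ the algorithm outputs a hypothesis with error at most $5\epsilon$.
\end{lemma}
\begin{proof}
We may assume that in every call $(C,1^b)$ to the inverter, $b$ is at least $n+1/\epsilon$ and
is large enough for theorem \ref{thm:sig}. For each such pair, consider the reduction of
Angluin and Kharitonov \cite{AK95}, applied to the signature scheme with parameter $(C,1^b)$.

Namely, generate a pair of keys, and let $E'(z,\sigma)$ be the trace of the verification circuit
on the (padded) message $z$ and the signature $\sigma$. Let $f^*$ accept exactly the strings
$E'(z,\sigma)$ for which $\sigma$ is valid and $f(z)=1$. This is a CNF of size $\poly(|C|,b)$.
Run the query learner with error $\epsilon$ and confidence parameter $\frac14$ on examples
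$(E'(z,\Sign(z)),f(z))$, where $z\sim\cd$. If a query is $E'(z,\sigma)$, with $\sigma$ valid
and $z$ taken from one of the examples, answer with the label of that example. Answer $0$ to
all other queries. If the learner returns $h$, output the hypothesis
$z\mapsto h(E'(z,\Sign(z)))$.

Call $(C,1^b)$ {\em lucky} if this hypothesis has error at most $\epsilon$ with probability at
least $\frac12$. With correct answers, that probability would be at least $\frac34$. An answer
can be wrong only if the query contains a valid signature on a new message. So if the pair is
not lucky, the simulation is a forger that succeeds with probability at least $\frac14$.
Combining this forger with the reduction of theorem \ref{thm:sig}, we get an efficient
procedure $I$ that $b$-inverts $C$ for every pair that is not lucky. Its randomness $\omega$
consists of coins and labeled examples. Let $I^*$ agree with $I$ on pairs that are not lucky,
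and on lucky pairs let it use the coins to pick a nearly uniform preimage by exhaustive search.
Then $I^*$ is an inverter, so $\cp$ has error at most $\epsilon$ with $I^*$.

Let $p$ be the probability that an execution of $\cp$ with $I$, including its prediction on a
fresh point, makes a call with a lucky pair. The executions with $I$ and with $I^*$ coincide
until the first such call. So $\cp$ has error at most $\epsilon+p$ with $I$. There are two
cases.
\begin{itemize}
\item If $p\le\epsilon$, draw and fix all the examples and coins of $\cp$ and $I$. What remains
is an efficiently computable function of the test point. By Markov's inequality, it has error
at most $4\epsilon$ with probability at least $\frac12$.
\item If $p>\epsilon$, execute $\cp$ with $I$ independently $\lceil1/\epsilon\rceil$ times.
With probability at least $\frac12$, a lucky pair is called. Run the above simulation on every
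pair that was called. With probability at least $\frac14$ overall, one of the resulting
hypotheses has error at most $\epsilon$.
\end{itemize}
The algorithm performs both procedures $O(\log(1/\delta))$ times, and returns the hypothesis
that does best on a fresh sample of polynomial size.
\end{proof}

\section{Open questions}\label{sec:open}
\begin{enumerate}
\item Does theorem \ref{thm:samp} hold without a sampler? This would make the theorem of Angluin
and Kharitonov on DNF's unconditional in full. The missing ingredient is a way to force a list
of examples from an arbitrary distribution to contain a negative one.
\item How many terms make DNF's hard to learn with queries? Corollary \ref{cor:classes} gives
$n^\epsilon$, while nearly $\log^2n$ terms are learnable \cite{ANPS25}. Does a subexponential
assumption on refutation give hardness for polylogarithmically many terms?
\item The proofs of theorems \ref{thm:samp} and \ref{thm:trees} use the code of the learner,
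which is part of a circuit being inverted. Are there black-box reductions, as in theorem
\ref{thm:rsat}?
\end{enumerate}

\end{document}
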